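\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\DD}{\mathbb{D}}
\title{Risk expansions and information criteria for multistep ahead predictions at long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the joint prediction of $M$ target variables from $N$ observations whose distributions may differ from those of the targets. We expand the Kullback--Leibler risk of the Bayesian predictive distribution to every order, with a sharp remainder that is uniform over all $M\ge1$. The misspecification need not be local. This strengthens a theorem of Yano and Komaki, which gives the constant order for $M=cN$ under local misspecification. For analytic models, we construct information criteria that remain asymptotically unbiased when $M$ grows exponentially in $N$. One of them needs no correctly specified full model. Two examples show that the exponential range of horizons cannot be exceeded in general.
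\end{abstract}

\section{Introduction}

Suppose that we observe $x^{(N)}=(x_1,\dots,x_N)$ and have to give a joint density for target variables $y^{(M)}=(y_1,\dots,y_M)$. The $N+M$ variables are independent, and each may have its own distribution. We call $M$ the horizon and write $p(x^{(N)})$ and $q(y^{(M)})$ for the true densities.

A candidate model, called a submodel, is a family of densities $p_\theta(x^{(N)})q_\theta(y^{(M)})$ with $\theta\in\Theta\subset\mathbb{R}^d$. For a prior density $\pi$, its Bayesian predictive distribution and the Kullback--Leibler risk are
\[
q_\pi(y^{(M)}|x^{(N)})=\frac{\int q_\theta(y^{(M)})p_\theta(x^{(N)})\pi(\theta)\,\mathrm{d}\theta}{\int p_\theta(x^{(N)})\pi(\theta)\,\mathrm{d}\theta},
\qquad
R_\pi=\E\log\frac{q(y^{(M)})}{q_\pi(y^{(M)}|x^{(N)})}.
\]
An information criterion estimates $R_\pi$, possibly up to a term shared by all submodels.

A typical case is the extrapolation of a regression curve. The data are responses at $N$ design points, the targets are responses at $M$ other points, and a submodel is a choice of basis functions.

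Yano and Komaki (2015) expanded $R_\pi$ with an error $o(1)$ and derived an asymptotically unbiased criterion, MSPIC. The journal version is Yano and Komaki (2017); our theorem numbers refer to the preprint. Their theorems have three restrictions. The horizon is $M=cN$, the truth lies in a parametric full model, and it is within $O(N^{-1/2})$ of the submodel. In the regression example, the last restriction excludes every submodel that omits a fixed nonzero coefficient.

Our main theorem removes the three restrictions. For every $k$, it expands $R_\pi$ with a remainder of the exact order
\[
\frac{M}{N+M}\,N^{-k},
\]
uniformly over $M\ge1$. One formula thus covers one-step predictions, proportional horizons and arbitrarily long horizons.

Estimating $R_\pi$ at a long horizon is a separate problem, since any bias in the estimated risk per target is multiplied by $M$. For analytic models we construct a criterion with bias $O(Me^{-aN})$, where $a>0$. It is asymptotically equivalent to MSPIC in the setting of Yano and Komaki (2015). A second criterion reaches exponential horizons without a full model. In comparison, the bias of MSPIC can diverge once $M/N^2\to\infty$, even for a correct submodel.

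Section 2 fixes the notation and the assumptions. Section 3 gives the expansion and compares Bayesian and plug-in predictions. Section 4 gives the criteria. Section 5 proves limits on the horizon in two examples, and Section 6 concludes.

\section{Notations and Assumptions}

We write $(z_1,\dots,z_{N+M})=(x^{(N)},y^{(M)})$. The true density of $z_i$ is $f_i$, and its density in the submodel is $f_{i,\theta}$. Both may depend on $N$ and $M$. The set $\Theta$ is a compact box. The letter $n$ stands for $N$ or $N+M$, and
\[
\tau=\frac{M}{N+M},\qquad
\ell_i(\theta)=\log\frac{f_i(z_i)}{f_{i,\theta}(z_i)},\qquad
L_n=\frac1n\sum_{i\le n}\ell_i,\qquad K_n=\E L_n .
\]
The expansion of order $k\ge1$ uses two assumptions.

\begin{itemize}
\item[(A1)$_k$] The functions $\log\pi$ and $\ell_i$ are smooth on $\Theta$, and $\E\|\ell_i\|_{C^s(\Theta)}^{2k+4}\le B_s$ for all $i$ and $s$.
\item[(A2)] For both values of $n$, there is a point $\theta_n$ at distance at least $\delta$ from $\partial\Theta$ such that $K_n(\theta)\ge K_n(\theta_n)+\delta|\theta-\theta_n|^2$ on $\Theta$.
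\end{itemize}

Only finitely many $s$ are used. Assumption (A2) makes the best approximating points unique and nondegenerate. It does not require $K_n(\theta_n)$ or $\theta_{N+M}-\theta_N$ to be small. We put
\[
D_n=nK_n(\theta_n),\quad J_n=n\nabla^2K_n(\theta_n),\quad
V_n=\sum_{i\le n}\operatorname{Cov}\nabla\ell_i(\theta_n),\quad t_n=\tr(J_n^{-1}V_n).
\]

The first criterion uses a full model $f_i(\cdot|\omega)$, where $\omega$ ranges over a compact box $\Omega\subset\mathbb{R}^{d_{\rm full}}$. The submodel is then $f_{i,\theta}=f_i(\cdot|\iota(\theta))$ for a map $\iota:\Theta\to\Omega$. Let $\mathrm{KL}_i(\omega,\omega')$ be the divergence from $f_i(\cdot|\omega)$ to $f_i(\cdot|\omega')$. We write $A^\rho$ for the open complex $\rho$-neighborhood of a set $A$.

\begin{itemize}
\item[(B1)] The maps $\iota$ and $\log\pi$ are holomorphic near $\Theta$. For a fixed $\omega^\circ\in\Omega$, the function $\lambda_i(\omega)=\log\{f_i(z_i|\omega^\circ)/f_i(z_i|\omega)\}$ extends holomorphically to $\Omega^\rho$. Its envelope $\Lambda_i=\sup_{\Omega^\rho}|\lambda_i|$ satisfies
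\[
\int e^{\Lambda_i/B}\sup_{\omega\in\Omega^\rho}|f_i(z_i|\omega)|\,\mathrm{d}z_i\le B .
\]
\item[(B2)] $N^{-1}\sum_{i\le N}\mathrm{KL}_i(\omega,\omega')\ge\delta|\omega-\omega'|^2$ for all $\omega,\omega'\in\Omega$.
\item[(B3)] The true parameter lies in a given set $\Omega_0\subset\Omega$ at distance at least $\delta$ from $\partial\Omega$, and (A2) holds for every true parameter in $\Omega_0$.
\end{itemize}

By Cauchy's estimates, (B1) implies (A1)$_k$ for every $k$. It holds for normal regression with bounded regressors and known or unknown variance. It also holds for models outside exponential families, such as regression with Student errors and bounded regressors.

The maximum likelihood estimators from $x^{(N)}$ are $\hat\theta\in\Theta$ and $\hat\omega\in\Omega$. We write $\|\cdot\|_2$ for the root mean square under the truth, and $|J|$ for the determinant of a matrix $J$. Positive constants such as $C$ and $a$, and those in $O(\cdot)$, may change from line to line. They depend only on the fixed objects and bounds in the assumptions, and never on $N$, $M$ or the truth. All bounds are asserted for $N$ larger than such a constant.

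\section{Multistep ahead predictions under general misspecification}

We begin with the expansion of the risk. We then specialize it to local misspecification and use it to compare Bayesian and plug-in predictions.

\begin{thm}\label{main}
Assume {\rm(A1)$_k$} and {\rm(A2)}. Then, uniformly over $M\ge1$,
\begin{equation}\label{exp}
R_\pi=R^\circ+\sum_{j=1}^{k-1}\left\{\frac{c_{j,N+M}}{(N+M)^j}-\frac{c_{j,N}}{N^j}\right\}+O(\tau N^{-k}),
\end{equation}
where
\begin{equation}\label{Rcirc}
R^\circ=D_{N+M}-D_N+\frac12\log\frac{|J_{N+M}|}{|J_N|}-\frac{t_{N+M}-t_N}{2}-\log\frac{\pi(\theta_{N+M})}{\pi(\theta_N)} .
\end{equation}
The coefficients $c_{j,n}$ are given in \eqref{coef}. They are bounded and satisfy $|c_{j,N+M}-c_{j,N}|\le C\tau$. In particular, $R_\pi=R^\circ+O(\tau/N)$ when $k=1$.
\end{thm}

We defer the proof to the appendix. The last two terms of \eqref{Rcirc} are negligible under local misspecification. In general they are not, so the prior affects the risk at constant order.

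\begin{rem}
The remainder is sharp for every $k$ and $M$. Take standard normal variables, the submodel $\mathrm{N}(\theta,1)$, and $\pi(\theta)\propto e^{-\theta^2/2}$ on $[-1,1]$. The coefficients depend only on derivatives at $\theta=0$, so we may compute them by Gaussian integration over $\mathbb{R}$. They are the coefficients of $n^{-j}$ in $\frac12\log(1+1/n)+\frac1{2(n+1)}$, namely $(-1)^{j+1}(j+1)/(2j)$. Since $N^{-k}-(N+M)^{-k}\ge\tau N^{-k}$, the theorem at order $k+1$ shows that the remainder in \eqref{exp} has exact order $\tau N^{-k}$.
\end{rem}

For the next statement, let the truth be a point $\omega$ of a full model, and let $\iota(\theta)=H\theta$ with $H=(I_d\ \,0)^\top$. We suppose that the usual information identities hold, that $\mathrm{KL}_i$ has bounded derivatives up to order three, and that $\operatorname{Cov}_\omega\nabla\log f_i(z_i|\omega')$ is Lipschitz in $(\omega,\omega')$, uniformly in $i$. Assumption (B1) implies these conditions.

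Fix a point $\omega_0=H\theta_0$ of the submodel. Let $g^{(p)}$ and $g^{(q)}$ be the Fisher information matrices of $x^{(N)}$ and $y^{(M)}$ at $\omega_0$. Write $g_m=H^\top gH$ for either matrix, and put
\[
\Pi=I-H(g_m^{(p)})^{-1}H^\top g^{(p)},\qquad
S=g^{(q)}-g^{(q)}H(g_m^{(p)}+g_m^{(q)})^{-1}H^\top g^{(q)} .
\]
If $g^{(q)}$ is invertible, then $S=\{(g^{(q)})^{-1}+H(g_m^{(p)})^{-1}H^\top\}^{-1}$ by the Woodbury identity.

\begin{cor}\label{local}
Assume also {\rm(A1)$_1$} and {\rm(A2)}. If $v=\omega-\omega_0$ is sufficiently small, then
\begin{equation}\label{loc}
R_\pi=\frac12(\Pi v)^\top S\,\Pi v+\frac12\log\frac{|g_m^{(p)}+g_m^{(q)}|}{|g_m^{(p)}|}+O\bigl((N+M)|v|^3+|v|+N^{-1}\bigr).
\end{equation}
If $\theta_0=\theta_N$, then $\Pi v$ may be replaced by $v$.
\end{cor}

\begin{proof}
Let $g$ be $g^{(p)}$ for $n=N$ and $g^{(p)}+g^{(q)}$ for $n=N+M$. We have $\delta|\theta_n-\theta_0|^2\le K_n(\theta_0)\le C|v|^2$. Taylor's formula shows that both $J_n$ and $V_n$ equal $H^\top gH+O(n|v|)$, and that
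\[
2D_n=\min_u\,(v-Hu)^\top g(v-Hu)+O(n|v|^3).
\]
Hence the last two terms of \eqref{Rcirc} are $O(|v|)$. The minima do not change when $v$ is replaced by $\Pi v$. Since $H^\top g^{(p)}\Pi=0$, their difference is
\[
\min_u\bigl\{u^\top g_m^{(p)}u+(\Pi v-Hu)^\top g^{(q)}(\Pi v-Hu)\bigr\}=(\Pi v)^\top S\,\Pi v .
\]
Finally, $\nabla K_N(\theta_0)=0$ implies $H^\top g^{(p)}v=O(N|v|^2)$, and so $\Pi v=v+O(|v|^2)$.
\end{proof}

With $v=h/\sqrt N$ and $M=cN$, this is Theorem 3.1 of Yano and Komaki (2015), with $o(1)$ improved to $O(N^{-1/2})$.

\begin{rem}
For identically distributed variables, \eqref{Rcirc} reduces to $MK_N(\theta_N)+(d/2)\log(1+M/N)$. Up to $o(1)$, this case follows from known expansions of the expected log marginal likelihood. See Clarke and Barron (1990) for correct models, and Watanabe (2018) and Vituri and Feder (2026) for misspecified ones. One-step predictions under a change of distribution are studied by Shimodaira (2000), Yamazaki et al.\ (2007) and Komaki (2015). Theorem \ref{main} treats a change of distribution, fixed misspecification and an unrestricted horizon together. The factor $\tau$ keeps the expansion informative at short horizons: for $M=1$ the remainder is $O(N^{-k-1})$.
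\end{rem}

Let $R_{\rm plug}$ be the risk of $q_{\hat\theta}$. Put $Q=M^{-1}\sum_{i>N}\E\ell_i$, $\Delta=|\theta_{N+M}-\theta_N|$ and
\[
\Gamma=(N+M)\{K_{N+M}(\theta_N)-K_{N+M}(\theta_{N+M})\}\ \ge\ \delta(N+M)\Delta^2 .
\]

\begin{thm}\label{plug}
Assume {\rm(A1)$_1$} and {\rm(A2)}. Then, uniformly over $M\ge1$,
\begin{align*}
R_{\rm plug}-R_\pi={}&\Gamma+\frac12\Bigl\{M\tr\bigl(\nabla^2Q(\theta_N)J_N^{-1}V_NJ_N^{-1}\bigr)-\log\frac{|J_{N+M}|}{|J_N|}+t_{N+M}-t_N\Bigr\}\\
&+O\Bigl(\frac{(N+M)\Delta}{N}+\frac{M}{N^2}\Bigr).
\end{align*}
There is a constant $C_0$ such that $R_{\rm plug}-R_\pi\ge\Gamma/2$ whenever $N\Delta^2\ge C_0\tau$.
\end{thm}

\begin{proof}
We have $R_{\rm plug}=M\,\E Q(\hat\theta)$. Apply Lemma \ref{expect} in the appendix to $G=Q\circ\vartheta$, where $\vartheta$ is the minimizer map of Lemma \ref{laplace}. By \eqref{deriv},
\[
\E Q(\hat\theta)=Q(\theta_N)+\tfrac12\tr\bigl(\nabla^2Q(\theta_N)J_N^{-1}V_NJ_N^{-1}\bigr)+O\bigl(|\nabla Q(\theta_N)|/N+N^{-2}\bigr).
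\]
Here $MQ(\theta_N)=D_{N+M}-D_N+\Gamma$ and $\tau\nabla Q(\theta_N)=\nabla K_{N+M}(\theta_N)=O(\Delta)$. The prior term in \eqref{Rcirc} is $O(\Delta)$, so Theorem \ref{main} gives the expansion.

As in the proof of Theorem \ref{main}, the quantities $\theta_n$, $J_n/n$ and $V_n/n$ change by $O(\tau)$ between the two values of $n$. The term in braces is therefore $O(M/N)$. If $N\Delta^2\ge C_0\tau$, then $\Gamma\ge\delta C_0M/N$ and $N\Delta\ge(C_0/2)^{1/2}$. For large $C_0$, the terms other than $\Gamma$ total at most $\Gamma/2$ in absolute value.
\end{proof}

\begin{rem}
For identically distributed variables, $t_n=t$ does not depend on $n$, and
\[
R_{\rm plug}-R_\pi=\tfrac12\{tM/N-d\log(1+M/N)\}+O(M/N^2).
\]
For $M=cN$, the Bayesian prediction wins if $t>d\log(1+c)/c$ and loses if the reverse inequality holds. Both cases occur, since $t$ is the true variance for the submodel $\mathrm{N}(\theta,1)$. Thus the dominance found by Yano and Komaki (2015) can fail under fixed misspecification. The role of $t-d$ in one-step predictions appears in Shimodaira (2000).
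\end{rem}

\section{Information criteria for long horizons}

Suppose first that a full model is available. Write $R(\omega)$ for the exact risk $R_\pi$ when $\omega$ is true. The bias operator of the parametric bootstrap is
\[
(\cB\varphi)(\omega)=\E_\omega\varphi(\hat\omega)-\varphi(\omega).
\]
Our criterion is
\begin{equation}\label{crit}
\hat R=R(\hat\omega)-(\cB R)(\hat\omega)+(N+M)T,
\end{equation}
where $T$ is the estimator of $\cB^2R/(N+M)$ constructed in Lemma \ref{product}. It is a polynomial, of degree proportional to $N$, in scores from disjoint groups of observations.

For comparison, the criterion of Yano and Komaki (2015) is
\[
\mathrm{MSPIC}=\frac{\hat h^\top\hat S\hat h}{N}-\tr\Bigl[\hat S\bigl\{(\hat g^{(p)})^{-1}-H(\hat g_m^{(p)})^{-1}H^\top\bigr\}\Bigr]+\log\frac{|\hat g_m^{(p)}+\hat g_m^{(q)}|}{|\hat g_m^{(p)}|},
\]
which estimates $2R_\pi$. Here $\hat h=\sqrt N(\hat\omega-H\hat\theta)$, and the matrices are evaluated at the maximum likelihood estimators.

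\begin{thm}\label{param}
Assume {\rm(B1)--(B3)}. The following statements hold for true parameters $\omega\in\Omega_0$.
\begin{itemize}
\item[\rm(i)] For all $M\ge1$, $\ |\E_\omega\hat R-R(\omega)|\le CMe^{-aN}$.
\item[\rm(ii)] For all $M\ge1$, $\ \|\hat R-R(\hat\omega)\|_2\le C(N+M)/N$.
\item[\rm(iii)] Suppose that $\iota(\theta)=H\theta$, that $M=cN$, that $g^{(q)}/N$ is uniformly positive definite, and that $\omega-H\theta_N=O(N^{-1/2})$. Then $2\hat R-\mathrm{MSPIC}\to0$ in probability.
\end{itemize}
\end{thm}

By (i), $\hat R$ is asymptotically unbiased whenever $M=o(e^{aN})$. By (ii), the correction is $O(M/N)$ for $M\ge N$. This is small compared with $M/\sqrt N$, the typical sampling error of $R(\hat\omega)$ under fixed misspecification.

Without a full model, some other link between the data and the targets is needed. We use the following one.

\begin{itemize}
\item[(C)] The $x_i$ have a common unknown law $P$. The $y_j$ have law $w\,\mathrm{d}P$, where $w$ is known and $0\le w\le B$. Moreover $\ell_i(\theta)=\lambda(z_i,\theta)-\lambda_*(z_i)$, where $\lambda$ is known and $\lambda_*$ does not depend on the submodel. The functions $\log\pi$ and $\lambda(z,\cdot)$ are holomorphic on $\Theta^\rho$, and $\E\sup_{\Theta^\rho}|\lambda(x_1,\cdot)|^4\le B$.
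\end{itemize}

The case $w=1$ is identically distributed sampling. Covariate shift with a known bounded density ratio is also included. There $\lambda$ and $\lambda_*$ are minus the log conditional densities of the response under the submodel and under the truth.

\begin{thm}\label{nonparam}
Assume {\rm(A1)$_1$}, {\rm(A2)} and {\rm(C)}, with given constants. There is a statistic $\tilde R$, whose definition does not involve $P$, such that for all $M\ge1$,
\[
\bigl|\E\tilde R-R_\pi-M\,\E\lambda_*(y_1)\bigr|\le C\Bigl(\frac{\tau}{N}+Me^{-aN}\Bigr),
\qquad \operatorname{Var}\tilde R\le\frac{CM^2}{N}.
\]
\end{thm}

The term $M\,\E\lambda_*(y_1)$ cancels when submodels are compared. Both theorems are proved in the appendix.

\begin{rem}
Criteria for one-step predictions under misspecification or covariate shift include those of Takeuchi (1976), Shimodaira (2000) and Iba and Yano (2021). Yanagihara and Fujisawa (2008) reduce the bias of cross-validation to any fixed power of $1/N$. A bias of that size per target permits only polynomial horizons.

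The operator $\cB$ comes from the iterated bootstrap; see Hall and Martin (1988) and Koltchinskii and Zhilova (2018). Theorem \ref{nonparam} combines Theorem \ref{main} with a known device, the unbiased estimation of Taylor polynomials from split samples. See Jiao and Han (2017), Koltchinskii and Li (2023), and, for infinitely differentiable functionals, Chang and Kuchibhotla (2026). Its preliminary estimate uses the majority rule of Nemirovsky and Yudin (1983).

Theorem \ref{param} needs two further steps. We show that the exact risk, divided by $N+M$, is exponentially close to a bounded holomorphic function on a neighborhood that does not shrink with $N$ or $M$. We also replace Taylor's formula by an expansion suited to observations with different distributions.
\end{rem}

\section{Examples}

We show in two examples that exponential horizons are the limit. In both, the data and the targets are identically distributed, the prior is uniform, and (B1)--(B3) hold. The arguments follow Bernstein's theory of approximation of analytic functions. For the link between bias and polynomial approximation, see Paninski (2003).

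\subsection{Binary responses}

Each observation is a pair of independent signs with means $(\theta,u)\in[-\beta',\beta']^2$. The submodel is $u=0$, and $\Omega_0=[-\beta,\beta]^2$ with $0<\beta<\beta'<1$. The risk splits exactly as
\[
R(\theta,u)=R_1(\theta)+M\psi(u),\qquad
\psi(u)=\tfrac12\{(1+u)\log(1+u)+(1-u)\log(1-u)\}.
\]
Theorem \ref{main} gives $R_1(\theta)=\frac12\log(1+M/N)+O(1/N)$.

In this model $\mathrm{MSPIC}=M\hat u^2/(1-\hat u^2)-M/N+\log(1+M/N)$. For fixed $u\ne0$, the bias of $\mathrm{MSPIC}/2$ has order $M$, because $u^2/\{2(1-u^2)\}>\psi(u)$. For $u=0$, it is $\{3/2+o(1)\}M/N^2+O(1/N)$. The best possible range of horizons is much longer.

\begin{thm}\label{binary}
Let $\varrho=(1+\sqrt{1-\beta^2})/\beta$. Every statistic $T$ satisfies
\[
\sup_{\omega\in\Omega_0}|\E_\omega T-R(\omega)|\ge C^{-1}MN^{-2}\varrho^{-N}.
\]
Statistics whose bias tends to zero uniformly on $\Omega_0$ exist if and only if $M=o(N^2\varrho^N)$. The same threshold holds for estimating the difference between the risks of the submodel and the full model.
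\end{thm}

\begin{proof}
Since $1+\beta\cos t=(\beta\varrho/2)|1+\varrho^{-1}e^{\mathrm{i}t}|^2$, the coefficient of $\cos jt$ in $\log(1+\beta\cos t)$ is $2(-1)^{j+1}\varrho^{-j}/j$ for $j\ge1$. Multiply by $1+\beta\cos t$ and use $\beta(\varrho+\varrho^{-1})=2$. The coefficient $b_j$ of $\cos jt$ in $\psi(\beta\cos t)$ vanishes for odd $j$, and for even $j\ge2$ it is
\[
b_j=\beta\varrho^{-j}\Bigl\{\frac{\varrho}{j(j-1)}-\frac{\varrho^{-1}}{j(j+1)}\Bigr\}\asymp j^{-2}\varrho^{-j}.
\]
The uniform distance on $[-\beta,\beta]$ from $\psi$ to the polynomials of degree at most $N$ lies between $\frac12\max_{j>N}|b_j|$ and $\sum_{j>N}|b_j|$. It therefore has order $N^{-2}\varrho^{-N}$.

For fixed $\theta$, $\E_\omega T$ is such a polynomial in $u$, which proves the lower bound. Conversely, the product of $j$ of the second signs is unbiased for $u^j$. We can thus estimate the best polynomial without bias, multiply by $M$, and add $\frac12\log(1+M/N)$. The last claim follows because the full model has risk $\log(1+M/N)+O(1/N)$ by Theorem \ref{main}.
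\end{proof}

\subsection{Curved submodels of the normal model}

Let the observations be $\mathrm{N}(\omega,I)$, and let $\iota$ be an analytic embedding. Let $\Omega_0$ be a small cube centered at $\omega_0=\iota(\theta_0)$, where $\theta_0$ and $\omega_0$ are interior points. Write $\psi(\omega)$ for half the squared distance from $\omega$ to $\iota(\Theta)$. Theorem \ref{main} gives
\begin{equation}\label{normal}
R(\omega)=M\psi(\omega)+\tfrac d2\log(1+M/N)+O(1/N).
\end{equation}
For an affine submodel, $\psi$ is quadratic on $\Omega_0$ and has an unbiased estimator, so every horizon can be handled. Any curvature rules this out.

\begin{thm}\label{curved}
Suppose that the second fundamental form of $\iota(\Theta)$ does not vanish at $\omega_0$. There is $a^*<\infty$ with the following property. If $M=M_N\ge e^{a^*N}$ for all large $N$, then no sequence of statistics with $\E_{\omega_0}T_N^2\le M^2e^N$ has uniformly bounded bias for $R$ on $\Omega_0$.
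\end{thm}

\begin{proof}
Choose a unit normal $u$ with a principal curvature $\chi\ne0$ and a corresponding unit principal direction $u'$. For small real $t$, the Hessian of the squared distance satisfies
\begin{equation}\label{pole}
u'^\top\nabla^2\psi(\omega_0+tu)\,u'=-\frac{\chi t}{1-\chi t}.
\end{equation}
Suppose that the bias is bounded, and put $\psi_N(\omega)=\E_\omega T_N/M$. By \eqref{normal}, $|\psi_N-\psi|\le Ce^{-a^*N/2}$ on $\Omega_0$. Writing $\psi_N$ as an expectation under $\omega_0$ shows that it is entire. The Cauchy--Schwarz inequality gives $|\psi_N(\omega)|\le\exp\{N(1+|\omega-\omega_0|^2)/2\}$.

Let $\DD$ be a polydisc about $\omega_0$ that contains $\Omega_0$ and has radius larger than $1/|\chi|$. Let $\DD'$ have twice that radius. The two-constants theorem, applied in each coordinate in turn, gives $\alpha\in(0,1)$ such that
\[
\sup_{\DD}|\varphi|\le\bigl(\sup_{\Omega_0}|\varphi|\bigr)^{\alpha}\bigl(\sup_{\DD'}|\varphi|\bigr)^{1-\alpha}
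\]
for every entire $\varphi$. For large $a^*$, the series $\sum_N(\psi_{N+1}-\psi_N)$ therefore converges uniformly on $\DD$. Then $\psi$ extends holomorphically to $\DD$, which contradicts the pole of \eqref{pole} at $t=1/\chi$.
\end{proof}

The moment condition is mild: the criterion \eqref{crit} has $\E\hat R^2\le C(N+M)^2$.

\section{Discussion and Conclusion}

We have expanded the risk of Bayesian multistep ahead predictions to every order, uniformly in the horizon and without local misspecification. For analytic models, asymptotically unbiased criteria exist up to exponential horizons, and in general no further.

Several questions remain. We determine the best exponent only in the binary example. The dimension is fixed, and (A2) excludes singular submodels. When $M/N\to\infty$, it also requires the targets to identify $\theta$. The criteria need analyticity, whereas the expansion needs only smoothness. Finally, the criteria depend on the constants in the assumptions, and we make no claim about their selection performance in small samples.

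\appendix
\section*{Appendix}

The proofs have three parts: the expansion of expected log marginal likelihoods (Lemmas \ref{laplace} and \ref{expect}), their holomorphic approximation (Lemmas \ref{hollap} and \ref{holexp}), and the estimation of holomorphic functions (Lemma \ref{product}).

For a function $L$ on $\Theta$, put $W_n(L)=-\log\int e^{-nL(\theta)}\pi(\theta)\,\mathrm{d}\theta$. Then $|W_n(L)|\le n\sup|L|$. As in Yano and Komaki (2015), we start from the identity
\begin{equation}\label{chain}
R_\pi=F_{N+M}-F_N,\qquad F_n=\E W_n(L_n).
\end{equation}
In the first two lemmas, $\|\cdot\|$ is the Hilbert norm of the Sobolev space $W^{s,2}(\Theta)$. We take $s=s(k,d)$ so large that this norm controls the supremum of every derivative used. The $m$th Fr\'echet derivative of $G$ is $G^{(m)}$.

\begin{lem}\label{laplace}
Let $\|K\|\le C$, and let $K$ satisfy the condition in {\rm(A2)}. There is $\eta>0$ such that every $L$ with $\|L-K\|<\eta$ satisfies that condition with a smaller fixed $\delta$ and a minimizer $\vartheta=\vartheta(L)$. Uniformly on this ball,
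\[
W_n(L)=\frac d2\log\frac n{2\pi}+\sum_{l=0}^{k+1}n^{1-l}\Phi_l(L)+O(n^{-k-1}),
\]
where $\Phi_0(L)=L(\vartheta)$ and $\Phi_1(L)=\frac12\log|\nabla^2L(\vartheta)|-\log\pi(\vartheta)$. The maps $\vartheta$ and $\Phi_l$ do not depend on $K$ or $n$, and they have bounded derivatives up to order $2k+4$. Moreover,
\begin{equation}\label{deriv}
\begin{split}
\vartheta^{(1)}(L)(u)&=-\{\nabla^2L(\vartheta)\}^{-1}\nabla u(\vartheta),\\
\Phi_0^{(2)}(L)(u,u)&=-\nabla u(\vartheta)^\top\{\nabla^2L(\vartheta)\}^{-1}\nabla u(\vartheta).
\end{split}
\end{equation}
\end{lem}

\begin{proof}
At the minimizer $\theta_*$ of $K$ we have $\nabla^2K\succeq2\delta I$. Choose $r$ and then $\eta$ small enough that $\nabla^2L\succeq\delta I$ for $|\theta-\theta_*|\le r$, and $L(\theta)\ge L(\theta_*)+\delta r^2/2$ for $|\theta-\theta_*|\ge r$. Then $L$ has a unique minimizer, it lies within $C\eta$ of $\theta_*$, and $L$ grows quadratically away from it. The implicit function theorem for $\nabla L(\vartheta)=0$ bounds the derivatives of $\vartheta$. Together with $\Phi_0^{(1)}(L)(u)=u(\vartheta)$, it gives \eqref{deriv}.

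Insert into $\int e^{-n\{L-L(\vartheta)\}}\pi$ a smooth cutoff that is supported in $|\theta-\theta_*|<r$ and equals one for $|\theta-\theta_*|\le r/2$. This changes the integral by $O(e^{-an})$. Laplace's method expands the resulting integral, multiplied by $n^{d/2}$, to any order in $1/n$. The remainder is uniform when sufficiently many derivatives of $L$ and the ratio $|\theta-\vartheta|/|\nabla L(\theta)|$ are bounded (H\"ormander, 1983, Theorem 7.7.5, with phase $\mathrm{i}\{L-L(\vartheta)\}$). Taking logarithms gives the expansion. For $l\ge2$, $\Phi_l$ is a fixed polynomial in $\{\nabla^2L(\vartheta)\}^{-1}$ and the derivatives of $L$ and $\log\pi$ at $\vartheta$. The chain rule bounds its derivatives.
\end{proof}

For $2\le j\le2k+4$, let $\kappa_{j,n}$ be the average of the $j$th cumulant tensors of $\ell_1,\dots,\ell_n$. Each cumulant tensor is a fixed combination of tensor products of moments $\E\ell_i^{\otimes l}$. By (A1)$_k$ it is bounded in the projective norm, so bounded multilinear forms act on it boundedly. For a partition $\sigma$ of $\{1,\dots,m\}$ into $|\sigma|$ blocks, none a singleton, put $\kappa_{\sigma,n}=\bigotimes_{I\in\sigma}\kappa_{|I|,n}$. Sums over $\sigma$ run over these partitions. The case $m=0$ gives the constant term.

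\begin{lem}\label{expect}
Assume {\rm(A1)$_k$}, and put $Z=L_n-K_n$. Let $G$ and its derivatives up to order $2k+4$ be bounded on the ball of radius $\eta$ about $K_n$. Suppose that $|T|\le C(1+\|Z\|)$, and that $T=G(L_n)+O(n^{-k-2})$ when $\|Z\|<\eta$. Then
\[
\E T=\sum_{m=0}^{2k+3}\frac1{m!}\sum_\sigma n^{|\sigma|-m}G^{(m)}(K_n)(\kappa_{\sigma,n})+O(n^{-k-2}).
\]
\end{lem}

\begin{proof}
The variable $T$ differs from the Taylor polynomial of $G$ of degree $2k+3$ by at most $C\|Z\|^{2k+4}+Cn^{-k-2}$. For $\|Z\|<\eta$ this is Taylor's theorem, and otherwise it follows from the growth bound. Cumulants add over independent variables, so $\E Z^{\otimes m}=\sum_\sigma n^{|\sigma|-m}\kappa_{\sigma,n}$. This gives the main term. Since $|\sigma|\le m/2$, the same formula with $m=2k+4$, applied to a product of inner products, gives $\E\|Z\|^{2k+4}=O(n^{-k-2})$.
\end{proof}

In the next three lemmas, $\|\cdot\|$ is the norm of the Hilbert space $\mathcal{A}(\Theta^\rho)$ or $\mathcal{A}(\Omega^\rho)$ of square integrable holomorphic functions. It controls all derivatives on smaller neighborhoods. We call an element real if it is real at real points.

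\begin{lem}\label{hollap}
Let $\log\pi$ be holomorphic near $\Theta$. Let $K\in\mathcal{A}(\Theta^\rho)$ be real, have bounded norm, and satisfy the condition in {\rm(A2)}. On a complex ball about $K$ of fixed radius $\eta$, the map $\vartheta$ extends to a bounded holomorphic map. On this ball there are holomorphic functions $G_n$ with $|G_n|\le C$ such that $|W_n(L)/n-G_n(L)|\le Ce^{-an}$ for real $L$.
\end{lem}

\begin{proof}
The holomorphic implicit function theorem extends $\vartheta$ as the unique nearby solution of $\nabla L(\vartheta)=0$. The Hessian stays close to a real positive definite matrix. Hence, for small $r$ and $\eta$,
\[
\operatorname{Re}\{L(\vartheta+u)-L(\vartheta)\}\ge\delta|u|^2/2\qquad(u\in\mathbb{R}^d,\ |u|\le r).
\]
It follows that
\[
I_n(L)=n^{d/2}\int_{|u|\le r}e^{-n\{L(\vartheta+u)-L(\vartheta)\}}\pi(\vartheta+u)\,\mathrm{d}u
\]
is holomorphic and bounded by $C$. Also $I_n(K)$ is real and at least $1/C$. By the Schwarz lemma we can decrease $\eta$, independently of $n$, so that $|I_n(L)/I_n(K)-1|\le1/2$. Then $\log I_n$ is holomorphic and bounded. Put
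\[
G_n(L)=L(\vartheta)+n^{-1}\bigl\{\tfrac d2\log n-\log I_n(L)\bigr\}.
\]
For real $L$, Lemma \ref{laplace} shows that the omitted part of the integral is $O(e^{-an})$.
\end{proof}

Assume now (B1)--(B3). For $\omega\in\Omega^\rho$, let $\E_\omega$ denote integration against $\prod_if_i(z_i|\omega)$. Each factor has integral one by the identity theorem. Put $U_n=n^{-1}\sum_{i\le n}\lambda_i\in\mathcal{A}(\Omega^\rho)$ and $\mu_n(\omega)=\E_\omega U_n$. The map $\mu_n$ is bounded and holomorphic. We write $\DD(\omega_0,r)$ for the polydisc of radius $r$ about $\omega_0$.

\begin{lem}\label{holexp}
Let $\omega_0\in\Omega_0$. Let $G$ be holomorphic with $|G|\le b\le C$ on the ball of radius $\eta$ about $\mu_n(\omega_0)$. Suppose that $|T|\le C(1+\|U_n\|)$, and that $|T-G(U_n)|\le Ce^{-aN}$ when $U_n$ lies in this ball. Then there are constants $r,a'>0$ and a holomorphic function $\tilde\varphi$ on $\DD(\omega_0,r)$ such that
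\[
|\tilde\varphi-G\circ\mu_n|\le Cb/n\ \text{ on }\DD(\omega_0,r),\qquad
|\E_\omega T-\tilde\varphi(\omega)|\le Ce^{-a'N}\ \text{ at its real points}.
\]
\end{lem}

\begin{proof}
Put $\xi_i=\lambda_i-\E_\omega\lambda_i$ and $Z=n^{-1}\sum_{i\le n}\xi_i$. We first show that every bounded $j$-linear form $A$ satisfies
\begin{equation}\label{mom}
|\E_\omega A(Z,\dots,Z)|\le\|A\|(C_2j/n)^{j/2}\qquad(1\le j\le n/4).
\end{equation}
By (B1), $\int\|\xi_i\|^l|f_i(z_i|\omega)|\,\mathrm{d}z_i\le l!\,C_1^l$ for $l\ge1$. Expand $A(Z,\dots,Z)$, and let $l_i$ be the number of occurrences of $\xi_i$ in a term. Variables with $l_i=0$ integrate to one, and the term integrates to zero if some $l_i=1$. There are $j!/\prod_il_i!$ terms with a given vector $(l_i)$, so together they contribute at most $\|A\|n^{-j}j!\,C_1^j$. For $0<t\le1/2$, the number of vectors with sum $j$ and no entry equal to one is at most
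\[
t^{-j}\{1+t^2/(1-t)\}^n\le t^{-j}e^{2nt^2}.
\]
Taking $t=(j/n)^{1/2}$ and using $j!\le j^j$ proves \eqref{mom}.

For real $\omega$, the argument also applies to products of the real bilinear form $\operatorname{Re}\langle\cdot,\cdot\rangle$. Thus, for even $j\le n/4$ and any fixed $\eta'>0$,
\begin{equation}\label{tail}
\E_\omega\|Z\|^j\le(C_2j/n)^{j/2},\qquad \Pr(\|Z\|>\eta')\le Ce^{-an}.
\end{equation}
The second bound is Markov's inequality with $j$ a small multiple of $n$.

Choose $r$ so that $\|\mu_n(\omega)-\mu_n(\omega_0)\|\le\eta/2$ on the polydisc. Let $A_j^\omega=G^{(j)}(\mu_n(\omega))/j!$. Cauchy's inequality gives $|A_j^\omega(Z,\dots,Z)|\le b(2\|Z\|/\eta)^j$, and polarization gives $\|A_j^\omega\|\le b(2e/\eta)^j$. For a small constant $\varepsilon$, put $\nu=2\lfloor\varepsilon n\rfloor$ and
\[
\tilde\varphi(\omega)=\sum_{j=0}^{\nu}\E_\omega A_j^\omega(Z,\dots,Z).
\]
This function is holomorphic by dominated convergence. The term $j=0$ is $G(\mu_n(\omega))$, and the term $j=1$ vanishes. By \eqref{mom}, the other terms total at most
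\[
b\sum_{j=2}^{\nu}(Cj/n)^{j/2}\le\frac{Cb}{n}\sum_{j\ge2}j\,2^{-(j-2)}
\]
once $\varepsilon$ is small. This proves the first claim.

Let $\omega$ be real. On $\{\|Z\|\le\eta/4\}$, the variable $T$ differs from $\sum_{j\le\nu}A_j^\omega(Z,\dots,Z)$ by at most $Ce^{-aN}+b2^{-\nu}$. Elsewhere the difference is at most $C(\nu+1)(4\|Z\|/\eta)^\nu$. By \eqref{tail}, the expectation of this bound is at most $C(\nu+1)2^{-\nu}$ for small $\varepsilon$. Since $n\ge N$, the second claim follows.
\end{proof}

We say that a real function $\varphi$ on $\Omega$ is \emph{approximable with size $b$} if $|\varphi|\le C$ and the following holds with constants $r,a,C$. For each $\omega_0\in\Omega_0$ there is a holomorphic $\tilde\varphi$ on $\DD(\omega_0,r)$ such that $|\tilde\varphi|\le Cb$, and $|\varphi-\tilde\varphi|\le Ce^{-aN}$ at real points.

\begin{lem}\label{product}
If $\varphi$ is approximable with size $b\le1$, then there is a statistic $T(x^{(N)})$ such that $|\E_\omega T-\varphi(\omega)|\le Ce^{-aN}$ and $\|T\|_2\le Cb$ for all $\omega\in\Omega_0$.
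\end{lem}

\begin{proof}
First, we form groups of observations. By (B1), $\mathrm{KL}_i(\omega,\omega')\le C|\omega-\omega'|^2$. Hence there is $\varepsilon_0\in(0,1/2)$ such that (B2) holds with $\delta/2$ after any set of at most $\varepsilon_0N$ observations is deleted. Fix $\omega_0\in\Omega_0$, and let $g_i$ be the Fisher information of $x_i$ at $\omega_0$. After such a deletion, the average of the remaining $g_i$ is at least $\delta I$. By Carath\'eodory's theorem, this average is a convex combination of at most $d_{\rm full}^2+1$ of them. Their index set $\mathcal{I}$, which we call a cell, satisfies $\sum_{i\in\mathcal{I}}g_i\succeq\delta I$. We can therefore choose disjoint cells one after another until $\varepsilon_0N$ observations are used.

For a cell $\mathcal{I}$, the statistic
\[
\Bigl(\sum_{i\in\mathcal{I}}g_i\Bigr)^{-1}\sum_{i\in\mathcal{I}}\nabla\log f_i(x_i|\omega_0)
\]
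has bounded second moments under every $\omega\in\Omega$. Its mean is bounded and holomorphic on $\Omega^\rho$, with value zero and Jacobian $I$ at $\omega_0$. Let $Y_1,\dots,Y_\nu$ be averages of such statistics over disjoint collections of $n_0$ cells. Here $\nu=\lfloor\varepsilon N\rfloor$, and the constants $n_0$ and $\varepsilon$ are chosen below. The $Y_j$ are independent, and their coordinates have variance at most $C/n_0$. Integrating the Jacobian along a segment gives
\[
m_j(\omega):=\E_\omega Y_j=\Xi_j(\omega)(\omega-\omega_0),\qquad \Xi_j(\omega)=I+O(|\omega-\omega_0|),
\]
with $\Xi_j$ holomorphic. Decrease $r$, independently of $n_0$, so that $\|\Xi_j^{-1}\|\le2$ on $\DD(\omega_0,r)$.

Next, we expand $\tilde\varphi$ in products of the $m_j$. Let $\phi$ be bounded and holomorphic on the polydisc. Set the coordinates of $\omega-\omega_0$ to zero one at a time and apply the Schwarz lemma. This gives $\phi=\phi(\omega_0)+\sum_s(\omega^s-\omega_0^s)\phi_s$ with $\sup|\phi_s|\le2\sup|\phi|/r$. Substituting $\omega-\omega_0=\Xi_j^{-1}m_j$, we obtain linear operators $\mathcal{D}_{j,s}$ with
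\[
\phi=\phi(\omega_0)+\sum_sm_j^s\,\mathcal{D}_{j,s}\phi,\qquad \sup|\mathcal{D}_{j,s}\phi|\le C_3\sup|\phi| .
\]
The polydisc does not shrink, and $C_3$ does not depend on $n_0$. Put $\tilde\varphi_{s_1\dots s_j}=\mathcal{D}_{j,s_j}\cdots\mathcal{D}_{1,s_1}\tilde\varphi$. Iteration gives
\[
\tilde\varphi=\sum_{j=0}^{\nu-1}\sum_{s_1,\dots,s_j}\tilde\varphi_{s_1\dots s_j}(\omega_0)\,m_1^{s_1}\cdots m_j^{s_j}
+\sum_{s_1,\dots,s_\nu}\tilde\varphi_{s_1\dots s_\nu}\,m_1^{s_1}\cdots m_\nu^{s_\nu}.
\]
Define
\[
T_{\omega_0}=\operatorname{Re}\sum_{j=0}^{\nu-1}\sum_{s_1,\dots,s_j}\tilde\varphi_{s_1\dots s_j}(\omega_0)\,Y_1^{s_1}\cdots Y_j^{s_j}.
\]
Choose $n_0$ large and $r_1<r$ small, so that $\sum_s\|Y_j^s\|_2\le1/(2C_3)$ whenever the true parameter is within $r_1$ of $\omega_0$. In that case, independence gives
\begin{equation}\label{good}
\|T_{\omega_0}\|_2\le Cb,\qquad |\E_\omega T_{\omega_0}-\varphi(\omega)|\le Cb\,2^{-\nu}+Ce^{-aN}.
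\end{equation}
For every true parameter, $\|T_{\omega_0}\|_2\le Cb\,C_4^\nu$ with a constant $C_4$ that does not depend on $\varepsilon$.

Finally, we select $\omega_0$ from the data. Take an $(r_1/3)$-net in $\Omega_0$ of bounded cardinality, and construct $T_{\omega_0}$ for each of its points. For small $\varepsilon$, all these statistics together use at most $\varepsilon_0N$ observations. Let $\tilde\omega$ be the maximum likelihood estimator from the others. By (B2), $|\tilde\omega-\omega|^2\le C\|Z\|$, where $Z$ is the centered average of their $\lambda_i$. The proof of \eqref{tail} applies to this subset, so
\[
\Pr(|\tilde\omega-\omega|>r_1/3)\le Ce^{-a_0N},
\]
where $a_0$ does not depend on $\varepsilon$. Let $T=T_{\omega_0}$ for the net point nearest to $\tilde\omega$. This choice is independent of all the $T_{\omega_0}$. If $|\tilde\omega-\omega|\le r_1/3$, then $|\omega_0-\omega|\le r_1$ and \eqref{good} applies conditionally. Decrease $\varepsilon$ so that $C_4^\nu\le e^{a_0N/4}$. The remaining event then contributes at most $Cbe^{-a_0N/4}$ to $\|T\|_2$, and $O(e^{-a_0N/4})$ to the bias.
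\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the Sobolev norm. By Lemma \ref{laplace}, Lemma \ref{expect} applies to
\[
T=\frac1n\Bigl\{W_n(L_n)-\frac d2\log\frac n{2\pi}\Bigr\},\qquad G=\sum_{l=0}^{k+1}n^{-l}\Phi_l .
\]
Collecting powers of $n$ gives
\begin{equation}\label{Fn}
F_n=\frac d2\log\frac n{2\pi}+\sum_{j=-1}^{k}\frac{c_{j,n}}{n^j}+O(n^{-k-1}),
\end{equation}
where
\begin{equation}\label{coef}
c_{j,n}=\sum_{l,m,\sigma:\ l+m-|\sigma|=j+1}\frac1{m!}\,\Phi_l^{(m)}(K_n)(\kappa_{\sigma,n}).
\end{equation}
The sum is finite because $m-|\sigma|\ge m/2$. We have $nc_{-1,n}=D_n$. By \eqref{deriv},
\[
c_{0,n}=\Phi_1(K_n)+\tfrac12\Phi_0^{(2)}(K_n)(\kappa_{2,n})
=\tfrac12\log|J_n/n|-\log\pi(\theta_n)-\tfrac12t_n .
\]
In \eqref{chain}, these two terms and the logarithm in \eqref{Fn} produce $R^\circ$.

It remains to gain the factor $\tau$. The objects $K_n$ and $\kappa_{j,n}$ are averages of bounded terms, so they change by $O(\tau)$ between $n=N$ and $n=N+M$. If $\tau$ is below a small constant, then $K_{N+M}$ lies in the ball of Lemma \ref{laplace} about $K_N$. For $j\le k$, only derivatives of order at most $2k+2$ occur in \eqref{coef}, and they are Lipschitz on this ball. Hence $|c_{j,N+M}-c_{j,N}|\le C\tau$. For larger $\tau$, the same inequality follows from boundedness.

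Since $N^{-k}-(N+M)^{-k}\le k\tau N^{-k}$, the two terms with $j=k$ differ by $O(\tau N^{-k})$. Since $\tau\ge1/(N+1)$, the two remainders in \eqref{Fn} are also $O(\tau N^{-k})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{param}]
First, $\varphi=R/(N+M)$ is approximable with size one. Indeed, $\ell_i=\lambda_i\circ\iota-\lambda_i(\omega)$, and so
\[
F_n(\omega)/n=\E_\omega\{W_n(U_n\circ\iota)/n\}-\mu_n(\omega)(\omega).
\]
Both terms are bounded on $\Omega$, and the second is bounded and holomorphic near $\Omega$. Composition with $\iota$ is a bounded operator from $\mathcal{A}(\Omega^\rho)$ to $\mathcal{A}(\Theta^{\rho'})$ for small $\rho'$. By (B3), Lemma \ref{hollap} applies at $K=\mu_n(\omega_0)\circ\iota$. Lemma \ref{holexp}, with $G(U)=G_n(U\circ\iota)$, then approximates the first term. The claim follows from \eqref{chain}.

Next, if a function $\phi$ is approximable with size $b\le1$, then $\cB\phi$ is approximable with size $b/N$. By (B2) and (B3), Lemma \ref{hollap} applies on $\Omega$ at $K=\mu_N(\omega_0)$. Its minimizer map satisfies $\vartheta(U_N)=\hat\omega$ when $U_N$ is near $K$. It also satisfies $\vartheta(\mu_N(\omega))=\omega$ for real $\omega$ near $\omega_0$, and hence for complex $\omega$. Apply Lemma \ref{holexp} with $T=\phi(\hat\omega)$ and $G=\tilde\phi\circ\vartheta$ on a sufficiently small ball. It approximates $\E_\omega\phi(\hat\omega)$ by a holomorphic function within $Cb/N$ of $\tilde\phi$, as required.

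Thus $\cB\varphi$ and $\cB^2\varphi$ are approximable with sizes $N^{-1}$ and $N^{-2}$. In \eqref{crit}, let $T$ be the statistic of Lemma \ref{product} for $\cB^2\varphi$. We have
\[
\E_\omega\{R(\hat\omega)-(\cB R)(\hat\omega)\}=R(\omega)-(\cB^2R)(\omega).
\]
The bias of $\hat R$ is therefore at most $C(N+M)e^{-aN}$. Decreasing $a$ gives (i). By \eqref{tail}, $\hat\omega$ lies in $\DD(\omega,r)$ except with exponentially small probability. Hence $\|(\cB\varphi)(\hat\omega)\|_2\le C/N$. Together with $\|T\|_2\le C/N^2$, this gives (ii).

For (iii), take $\omega_0=H\theta_N$ and $\hat v=\hat\omega-\omega_0$. Expansion \eqref{loc} about $\omega_0$ holds for $R(\omega')$ at every $\omega'\in\Omega$. Near $\omega_0$, this is because (A2) persists by Lemma \ref{laplace}. Elsewhere the error term is at least a constant multiple of $N$, so the claim is trivial. Lemma \ref{expect}, applied to the full model, gives
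\begin{gather*}
\E_{\omega'}(\hat\omega-\omega')=O(N^{-1}),\qquad \E_{\omega'}|\hat\omega-\omega'|^4=O(N^{-2}),\\
\E_{\omega'}(\hat\omega-\omega')(\hat\omega-\omega')^\top=g^{(p)}(\omega')^{-1}+O(N^{-2}).
\end{gather*}
Uniformly for bounded $\sqrt N(\omega'-\omega_0)$, it follows that
\begin{align*}
2(\cB R)(\omega')&=\tr\{S\,\Pi(g^{(p)})^{-1}\Pi^\top\}+o(1)\\
&=\tr\bigl[S\{(g^{(p)})^{-1}-H(g_m^{(p)})^{-1}H^\top\}\bigr]+o(1).
\end{align*}
Since $\sqrt N\hat v$ is bounded in probability, we may put $\omega'=\hat\omega$ here and in \eqref{loc}. Linearizing the two likelihood equations at $\omega_0$ gives $\hat\omega-H\hat\theta=\Pi\hat v+O_P(1/N)$. The estimated information matrices, divided by $N$, are consistent, and $(N+M)T=O_P(1/N)$. Substituting into \eqref{crit} proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonparam}]
Consider the vector $X=(\lambda,w\lambda,\lambda\otimes\lambda,w\lambda\otimes\lambda)$, evaluated at one observation. It takes values in the Hilbert space $\mathcal{A}(\Theta^\rho)^2\times\mathcal{A}(\Theta^\rho\times\Theta^\rho)^2$, and $\E\|X\|^2\le C$. Let $\mu=(\mu^1,\dots,\mu^4)=\E X$. Let $\mathcal{M}$ be the bounded set of these means over all $P$ that satisfy the assumptions.

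Up to additive constants, $K_N=\mu^1$ and $K_{N+M}=(1-\tau)\mu^1+\tau\mu^2$. The matrices $V_n/n$ are polynomials in derivatives of the components of $\mu$ at $\theta_n$. Hence $R^\circ+M\,\E\lambda_*(y_1)$ is a known function $\Psi(\mu)$. By Lemma \ref{hollap}, $\Psi$ extends holomorphically to a ball of fixed radius about each $\mu_0\in\mathcal{M}$. On this ball,
\[
\Psi(\mu)=(N+M)\,\Phi_0\bigl((1-\tau)\mu^1+\tau\mu^2\bigr)-N\Phi_0(\mu^1)+\tfrac d2\log(1+M/N)+O(1).
\]
The two values of $\Phi_0$ differ by $O(\tau)$, by the Lipschitz bound for small $\tau$ and by boundedness otherwise. Thus $|\Psi|\le CM$. The Taylor forms $A_j=\Psi^{(j)}(\mu_0)/j!$ therefore satisfy $\|A_j\|\le CMC_5^j$.

Fix a small $\eta>0$. Split the first $\lfloor N/2\rfloor$ observations into groups of a large constant size. By Chebyshev's and Hoeffding's inequalities, more than half of the group means of $X$ lie within $\eta/2$ of $\mu$, except with probability $Ce^{-a_0N}$. Fix a dense sequence in $\mathcal{M}$, and let $\mu_0$ be its first point that is within $\eta$ of more than half of the group means. If there is none, put $\tilde R=0$. Outside the exceptional event, $\mu_0$ exists and $\|\mu_0-\mu\|\le2\eta$.

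Let $\nu=\lfloor\varepsilon N\rfloor$. For each $1\le j\le\nu$, form $j$ disjoint groups of size $\lfloor N/(2j)\rfloor$ from the remaining observations. Call their means $\bar X_{j,1},\dots,\bar X_{j,j}$, and put
\[
\tilde R=\Psi(\mu_0)+\sum_{j=1}^{\nu}A_j(\bar X_{j,1}-\mu_0,\dots,\bar X_{j,j}-\mu_0).
\]
Each $\|\bar X_{j,l}-\mu\|$ has root mean square at most $C_6(j/N)^{1/2}$. Choose $\eta$ and $\varepsilon$ so that $C_5(2\eta+C_6\sqrt\varepsilon)\le1/2$.

Condition on the first half of the data, outside the exceptional event. By independence, the mean of $\tilde R$ is the Taylor polynomial of $\Psi$ of degree $\nu$ at $\mu$. It is within $CM2^{-\nu}$ of $\Psi(\mu)$. Replacing the arguments of $A_j$ by their means one at a time bounds the standard deviation of $\tilde R$ by
\[
CM\sum_{j\ge1}j\,(j/N)^{1/2}\,2^{-(j-1)}\le CM/\sqrt N .
\]
On the exceptional event, the conditional root mean square of $\tilde R$ is at most $CMC_7^\nu$, because $\mathcal{M}$ is bounded. The constants $a_0$ and $C_7$ do not depend on $\varepsilon$. After decreasing $\varepsilon$, this event contributes $O(Me^{-aN})$ to the bias and to the root mean square error. Hence
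\[
|\E\tilde R-\Psi(\mu)|\le CMe^{-aN},\qquad \|\tilde R-\Psi(\mu)\|_2\le CM/\sqrt N .
\]
The result follows from $R_\pi=R^\circ+O(\tau/N)$, which is Theorem \ref{main} with $k=1$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory} \textbf{36}, pp. 453--471.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} \textbf{75}, pp. 661--671.
\item H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer, Berlin.
\item Iba, Y. and Yano, K. (2021). Posterior covariance information criterion for weighted inference. arXiv:2106.13694.
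\item Jiao, J. and Han, Y. (2017). Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
\item Komaki, F. (2015). Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different. \emph{Bayesian Anal.} \textbf{10}, pp. 31--51.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.
\item Paninski, L. (2003). Estimation of entropy and mutual information. \emph{Neural Comput.} \textbf{15}, pp. 1191--1253.
\item Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} \textbf{90}, pp. 227--244.
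\item Takeuchi, K. (1976). Distribution of information statistics and a criterion of model fitting. \emph{Suri-Kagaku} \textbf{153}, pp. 12--18. In Japanese.
\item Vituri, S. and Feder, M. (2026). Misspecified universal learning. arXiv:2605.10282.
\item Watanabe, S. (2018). \emph{Mathematical Theory of Bayesian Statistics}. CRC Press, Boca Raton.
\item Yamazaki, K., Kawanabe, M., Watanabe, S., Sugiyama, M., and M\"uller, K.-R. (2007). Asymptotic Bayesian generalization error when training and test distributions are different. In \emph{Proc. 24th International Conference on Machine Learning}.
\item Yanagihara, H. and Fujisawa, H. (2008). Iterative bias correction of the cross-validation criterion. Technical Report 08-03, Hiroshima University.
\item Yano, K. and Komaki, F. (2015). Information criteria for multistep ahead predictions. arXiv:1503.02390.
\item Yano, K. and Komaki, F. (2017). Information criteria for prediction when the distributions of current and future observations differ. \emph{Statist. Sinica} \textbf{27}, pp. 1205--1223.
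\end{list}
\end{document}
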